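# Learning after Every History: When Only Non-Nash Outcomes Are Globally Stable

Claude

*Autonomous unpublished manuscript*

Players repeat a finite extensive-form game, observe the path of play, and are asymptotically empirical and asymptotically myopic in the sense of Fudenberg and Kreps (1995). A closed set of self-confirming outcomes is *globally stable* if some such learning model converges to a point of it almost surely after every finite history. We characterize the globally stable sets. We then exhibit an open set of three-player games in which the set of Nash outcomes is not globally stable, although myopic Bayesians with suitable full-support priors reach the same non-Nash outcome almost surely after every history. If the limit infimum in the definition of asymptotic empiricism is replaced by a limit supremum, the outcomes that some model approaches with positive probability after every history are exactly the Nash outcomes. In our three-player games, no model of this stricter kind converges almost surely after every history. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

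## 1. INTRODUCTION

A non-Nash self-confirming equilibrium rests on a mistake about behavior that nobody sees. Fudenberg and Kreps (1995), henceforth FK, show that learning need not correct such mistakes. They call a learning model *conforming* if beliefs approach the empirical frequencies at frequently reached information sets and behavior approaches myopic optimality, apart from rare experiments. The profiles to which some conforming model converges with positive probability are exactly the self-confirming equilibria.

The models that support these equilibria start with the equilibrium beliefs and never collect the evidence that would refute them. One might therefore expect the non-Nash outcomes to disappear if convergence is required after *every* history, including histories in which all information sets have been publicly observed many times. This paper determines how far FK's stability result extends under that requirement.

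The main example reverses the expected conclusion. On an open set of three-player games, no conforming model converges to a Nash outcome almost surely after every history. This is so even if the players' rules are designed jointly, with full knowledge of the game. In the same games, exactly myopic Bayesians with fixed, suitably correlated priors converge almost surely to one non-Nash outcome after every history. In that outcome, player 1 always takes an action that no Nash equilibrium uses. Three players are the fewest possible, by FK's Proposition 6.1.

Behind the example is a characterization valid in every finite game. A closed set of self-confirming outcomes is globally stable if and only if it meets every *trap*, a set of empirical distributions that small steps toward approximate best responses cannot leave.

We also identify the assumption that makes the example possible. FK constrain beliefs at an information set when the limit infimum of its frequency is positive. Using the limit supremum instead would leave their characterization of local stability unchanged. It would, however, force any outcome that is approached with positive probability after every history to be Nash, without any requirement that players experiment.

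Failure to converge to Nash equilibrium is an old theme. Shapley (1964), Jordan (1993), and Benaïm and Hirsch (1999) establish it for fictitious play and its relatives. Hart and Mas-Colell (2003) do so for uncoupled dynamics, and Milionis *et al.* (2023) for continuous dynamics on the strategy space; see also Biggar *et al.* (2026). One half of our example is a game of Shapley's type. The new point is the separation: in a single game, and within a single class of history-dependent rules, global convergence to Nash equilibrium is impossible while global convergence to self-confirming equilibrium occurs.

The closest work on the Bayesian side is Fudenberg and He (2026). They use priors that are correlated across information sets to sustain a non-Nash steady state at every level of patience, in a model descended from Fudenberg and Levine (1993b). Our priors use the same kind of correlation. There it keeps players from experimenting, while here it overcomes any finite body of contrary evidence. By contrast, in the model of Wu *et al.* (2022), where players learn a payoff parameter and the initial belief is allowed to vary, a globally stable fixed point must have complete information.[1]

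Section 2 recalls the framework, and Section 3 defines the stability notions. Section 4 introduces traps and the example. Section 5 contains the basic results, and Section 6 treats the limit supremum test. The analysis of the Bayesian players is in the Appendix.

[1] Several tools are borrowed. Traps are dynamic relatives of the curb sets of Basu and Weibull (1991). Their relation to reachability follows the pattern of Conley (1978); see Benaïm *et al.* (2005) and Leslie and Collins (2006) for that theory in the setting of perturbed fictitious play. We also use the projection argument of Blackwell (1956), testing and restarting in the manner of Foster and Young (2003), and the device of keeping equilibrium beliefs until the data reject them, from Fudenberg and Kreps (1993).

## 2. PRELIMINARIES

Fix a finite $I$-player game with perfect recall. Nature moves first, if at all, with a known and strictly positive distribution. Let $Z$ be the set of terminal nodes, $H$ the set of information sets, $H^i$ those of player $i$, $A(h)$ the actions at $h$, and $A$ the disjoint union of the $A(h)$. A behavior profile $\pi$ induces an *outcome* $\rho(\pi)\in\Delta(Z)$. The unit mass at $z$ is $e_z$. Norms are Euclidean, so $\Delta(Z)$ has diameter at most $\sqrt2$.

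For $r\in\Delta(Z)$, let $r(h)$ and $r(a)$ be the masses of the paths through the information set $h$ and the action $a$. A *belief* of player $i$ is a probability measure on the behavior profiles of the other players. It *fits $r$ on* $G\subseteq H$ if it gives probability one to

$$\pi(a)\,r(h)=r(a)\qquad\text{for all }h\in G\setminus H^i,\ a\in A(h).$$

A profile $\pi_*$ is a *self-confirming equilibrium* if each $\pi^i_*$ is a best response to a belief $\gamma^i_*$ that fits $\rho(\pi_*)$ on $H$. This is FK's definition, the unitary case of Fudenberg and Levine (1993a).

At *date* $t$ the players have observed the terminal nodes $z_1,\dots,z_t$. Every sequence of terminal nodes counts as a history. The *record* is $r_t=t^{-1}\sum_{k\le t}e_{z_k}$. A *learning model* assigns to each finite history a belief $\gamma^i_t$ for each player and behavior for the next round. The error of the beliefs at $h$ is

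$$\operatorname{err}_t(h)=\max_{i:\,h\notin H^i}\int\max_{a\in A(h)}\left|\pi(a)-\frac{r_t(a)}{r_t(h)}\right|\,\gamma^i_t(d\pi),$$

taken to be zero if $r_t(h)=0$.

DEFINITION (FK). A learning model is *conforming* if it has the following two properties.

(a) *Asymptotic empiricism.* Along every infinite history, $\operatorname{err}_t(h)\to0$ for each $h$ with $\liminf r_t(h)>0$.

(b) *Asymptotic myopia.* There are constants $\varepsilon_t\to0$ and nondecreasing constants $\eta_t$ with $\eta_t/t\to0$ for which the following holds. At each history, player $i$ has an *intended strategy* $\pi^i_t$ that is an $\varepsilon_t$-best response to $\gamma^i_t$. At each information set the player follows $\pi^i_t$, except that with some probability he may substitute an action that has so far been taken at most $\eta_t$ times.

The intended profile $\pi_t$ is what FK call the nonexperimental part of behavior. We write $\mathbf P_\omega$ for the law of play when the model is run from the finite history $\omega$.

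LEMMA 2.1. *Fix a conforming model and a history $\omega$. On an extension of the probability space there are terminal nodes $\check z_k$ that agree with $\omega$ up to its length and such that, thereafter, $\check z_{k+1}$ has law $\rho(\pi_k)$ given the past. Their empirical distribution satisfies*

$$\|r_t-\check r_t\|\le 2|A|(\eta_t+1)/t. \tag{2.1}$$

*Almost surely, if $\rho(\pi_t)$ converges, then $r_t$ has the same limit, and the limit is a self-confirming outcome.*

*Proof.* In each round, draw Nature's move and an intended action at every information set. These determine $\check z_{k+1}$. Then make the substitutions, which determine $z_{k+1}$. If the two nodes differ, a substituted action lies on the actual path. By date $t$ each action can have played this role at most $\eta_t+1$ times, which gives (2.1).

If $\rho(\pi_t)\to\rho_*$, the strong law for bounded martingale differences and (2.1) give $r_t\to\rho_*$. Take a subsequence along which intended profiles and beliefs converge. The limit beliefs fit $\rho_*$ on $H$, and the limit strategies are best responses to them. ■

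## 3. GLOBALLY STABLE AND ACCESSIBLE OUTCOMES

FK's local stability asks for convergence with positive probability from the empty history. We strengthen it in two ways.

DEFINITION. An outcome $\rho_*$ is *accessible* if some conforming model satisfies $\mathbf P_\omega(\rho(\pi_t)\to\rho_*)>0$ for every finite history $\omega$.

DEFINITION. A closed set $E$ of self-confirming outcomes is *globally stable* if some conforming model satisfies

$$\mathbf P_\omega\big(\rho(\pi_t)\text{ converges to a point of }E\big)=1\qquad\text{for every finite history }\omega.$$

An outcome is globally stable if the corresponding singleton is. By Lemma 2.1, nothing is lost by confining $E$ to self-confirming outcomes.

The quantifier over histories arises naturally when players tremble or experiment at random. If every action always has positive probability, however small, then so does every finite history. Almost sure convergence from the empty history is then the same as almost sure convergence after every history.

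## 4. TRAPS

For $G\subseteq H$ and $r\in\Delta(Z)$, let $B_G(r)$ be the set of pure profiles $s$ in which each $s^i$ is a best response to some belief that fits $r$ on $G$. This set is nonempty. Put

$$B^\varepsilon_G(r)=\bigcup_{\|r'-r\|<\varepsilon}B_G(r').$$

DEFINITION. A nonempty closed set $T\subseteq\Delta(Z)$ is a *trap* if there are $G\subseteq H$ and $\varepsilon\in(0,1)$ such that, for every $r\in T$,

(T1) $r(h)>0$ for all $h\in G$, and

(T2) $(1-\alpha)r+\alpha\rho(s)\in T$ for all $s\in B^\varepsilon_G(r)$ and $\alpha\in[0,\varepsilon]$.

In a trap, the information sets in $G$ are reached often, and nearly empirical beliefs at these sets suffice to keep the record inside. The definition refers only to the stage game. The whole simplex is a trap, with $G=\varnothing$.

EXAMPLE 4.1. *A game with two branches.* Nature selects branch I or branch II with equal probabilities. Player 1, who is not told the branch, chooses Out, In, or Down. Players 2 and 3 know the branch.

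Branch I is a variant of the horse game in FK's Example 6.1. After Out, player 3 chooses tick or skip. After In, player 2 chooses stop or pass. After Down, and also after (In, pass), player 3 chooses Left or Right at a single information set.

| Path in branch I | Player 1 | Player 2 | Player 3 |
|---|---|---|---|
| Out, tick | 1 | 0 | 1 |
| Out, skip | 1 | 0 | 0 |
| In, stop | 2 | 2 | 0 |
| In, pass, Left | 0 | 6 | 1 |
| In, pass, Right | 0 | 0 | 0 |
| Down, Left | 0 | 0 | 1 |
| Down, Right | 6 | 0 | 0 |

In branch II, players 2 and 3 simultaneously name numbers $j,k\in\{1,2,3\}$, without seeing player 1's action. Player 1 gets 0. If $j=k$, which we call a *collision*, players 2 and 3 each lose 1000. There are also small stakes, which depend on player 1's action:

- After Out or Down, a player whose number exceeds the other's by 1 modulo 3 wins 1 from the other, as in rock–scissors–paper.
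- After In, player 2 pays $c_j$ and player 3 pays $c'_k$, where $c=(0,1,2)$ and $c'=(3,1,0)$.

Let $\mathcal G$ be the open set of games on this tree in which every payoff differs from the stated one by less than $1/100$.

Write $x$, $w$, and $y$ for the probabilities of skip, stop, and Right. Two facts hold throughout $\mathcal G$. First, twice player 1's expected payoffs from Out, In, and Down are within $0.02$ of

$$1,\qquad 2w,\qquad 6y, \tag{4.1}$$

respectively. Second, stop is optimal at player 2's node if and only if $y\ge y^\circ$, for a threshold $y^\circ\in(0.65,0.7)$.

Given $r$ with positive mass $r(\mathrm{II})$ on branch II, let $u$ and $v$ be the conditional distributions of the numbers named by players 2 and 3. Put $W(r)=\langle u,v\rangle$ and

$$T^\circ=\{r:\ r(\mathrm{II})\ge 1/4,\ W(r)\le1/10\}.$$

LEMMA 4.1. *In every game in $\mathcal G$:*

(a) *Every Nash equilibrium gives In probability zero, and players 2 and 3 name each number with probability at least $0.33$.*

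(b) *The set $T^\circ$ is a trap that contains no Nash outcome.*

*Proof.* (a) If In is used, (4.1) gives $w>0$. Player 2's node is reached and stop is optimal there, so $y>0.65$. But then Down is strictly better than In. Hence In is not used, and the small stakes are those of rock–scissors–paper.

Suppose that one of players 2 and 3 never names $l$. The other then does strictly better with $l$ than with $l+1$, and so never names $l+1$ (numbers are modulo 3). Iterating, the first player never names $l$, $l+2$, or $l+4$, which is impossible. Both therefore mix completely. Indifference implies that any two of a player's probabilities differ by at most $2.02/1000$, so each is at least $0.33$.

(b) By (a), $W\ge0.33$ at every Nash outcome. Let $G$ consist of the information sets of players 2 and 3 in branch II. Then (T1) holds.

Fix $r\in T^\circ$, and let $\underline u$ and $\underline v$ be the smallest coordinates of $u$ and $v$. Both are at most $W$. Expanding $\sum_l(u_l-\underline u)(v_l-\underline v)\ge0$ gives

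$$\underline u+\underline v\le W+3\underline u\,\underline v\le0.13.$$

Apart from the collision penalty, payoffs in branch II lie in $[-3.01,1.01]$. A best response therefore minimizes the probability of a collision to within $0.005$. Since $u$ and $v$ are uniformly continuous near $T^\circ$, there is $\varepsilon\le1/40$, independent of $r$, such that the numbers $(j,k)$ named by any $s\in B_G^\varepsilon(r)$ satisfy $v_j\le\underline v+0.01$ and $u_k\le\underline u+0.01$. Thus $v_j+u_k\le0.15$.

A step of size $\alpha\le\varepsilon$ toward $\rho(s)$ preserves $r(\mathrm{II})\ge1/4$. It moves $u$ and $v$ toward the unit masses at $j$ and $k$ by a common fraction $\beta\le2\alpha\le1/20$. The new value of $W$ is at most

$$0.1(1-\beta)^2+0.15\beta(1-\beta)+\beta^2=0.1-0.05\beta+0.95\beta^2\le0.1.$$

This is (T2). ■

## 5. BASIC RESULTS

PROPOSITION 5.1. *Let $T$ be a trap, and fix a conforming model and $p\in(0,1)$. Every finite history has an extension $\omega$ such that $\mathbf P_\omega(\operatorname{dist}(r_t,T)\to0)\ge1-p$.*

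PROPOSITION 5.2. *A closed set $E$ of self-confirming outcomes is globally stable if and only if it meets every trap. If it does, the model can be taken to be exactly myopic and free of experiments. If it does not, every conforming model satisfies*

$$\inf_\omega\mathbf P_\omega\big(\rho(\pi_t)\text{ converges to a point of }E\big)=0.$$

In Example 4.1, let $\pi^\circ$ be the pure profile in which player 1 chooses In, player 2 stops and names 1, and player 3 ticks, plays Left, and names 3.

PROPOSITION 5.3. *In every game in $\mathcal G$:*

(a) *The set of Nash outcomes is not globally stable. Indeed, for every conforming model and every $p\in(0,1)$, each finite history has an extension after which, with probability at least $1-p$, the outcome $\rho(\pi_t)$ is eventually at distance at least $1/20$ from all Nash outcomes.*

(b) *The non-Nash outcome $\rho(\pi^\circ)$ is globally stable. Indeed, there is a conforming model with Bayesian, exactly myopic players in which, after every finite history, almost surely $\pi_t=\pi^\circ$ for all large $t$. The priors are the same for all games in $\mathcal G$ and have continuous densities that are positive on the interior of the strategy space.*

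EXAMPLE 4.1 (continued). Let $\varphi(s)=\max\{s-3/4,0\}$. Relative to the uniform measure on the opponents' behavior profiles, the prior densities in part (b) are proportional to

$$x+\varphi(w)\ \text{ for player 1},\qquad x^2+\varphi(y)\ \text{ for player 2},\qquad 1\ \text{ for player 3}. \tag{5.1}$$

The Appendix gives the proof, but the mechanism is simple. Player 3 always plays Left. If player 2 trusts the evidence of this, she passes, and player 1 retreats to Out. The only new observations in branch I are then ticks, which push beliefs about $x$ toward zero. Near $x=0$, player 1's prior says that player 2 usually stops, and player 2's prior says that player 3 usually plays Right. Enough ticks outweigh any fixed stock of contrary evidence.

Because $x^2$ vanishes faster than $x$, player 2 is sooner or later persuaded before player 1 returns. From then on the path is (In, stop), and Left is never seen again. Once player 1 always chooses In, the cycle in branch II comes to rest.

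### 5.1. *Proof of Proposition 5.1*

Asymptotic empiricism supplies no rate of convergence that is uniform over histories. A model may therefore escape from $T$ by ignoring the record for a long time. We show that it cannot always be ready to do so.

Let $G$ and $\varepsilon$ be as in the definition of the trap, and write $d(r)=\operatorname{dist}(r,T)$. Choose $b\in(0,\varepsilon/3)$ so that, for each $h\in G$, the mass $r(h)$ is bounded away from zero on $\{d\le3b\}$. If $q$ is a point of $T$ nearest to $r$, then (T2) implies

$$\langle r-q,\rho(s)-q\rangle\le0\qquad\text{for all }s\in B^\varepsilon_G(q). \tag{5.2}$$

*Step 1. Every history can be continued toward $T$.* Let $q\in T$ be nearest to $r_t$. By (5.2), some terminal node $z$ has $\langle r_t-q,e_z-q\rangle\le0$. Appending it gives

$$(t+1)^2d(r_{t+1})^2\le\|t(r_t-q)+e_z-q\|^2\le t^2d(r_t)^2+2.$$

Repeating this yields a continuation with $d(r_k)^2\le(t/k)^2d(r_t)^2+2/k$ for all $k\ge t$. Along it, $d(r_k)\to0$. If $d(r_t)\le2b$ and $2/t\le b^2$, it never leaves $\{d\le3b\}$.

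*Step 2. Accurate beliefs on $G$ constrain play.* There is $\theta>0$ with the following property: if $\operatorname{err}_t(h)\le\theta$ for all $h\in G$, and each $s^i$ is a $\theta$-best response to $\gamma^i_t$, then $s\in B_G^b(r_t)$. Otherwise, take counterexamples with $\theta\to0$, a fixed $s$, records converging to some $r$, and weakly convergent beliefs. The limit beliefs fit $r$ on $G$, so $s\in B_G(r)$. This is a contradiction once the records are within $b$ of $r$.

Call date $t$ *bad* if $\operatorname{err}_t(h)>\theta$ for some $h\in G$. At any other date, write each intended strategy as a mixture of pure strategies. By Markov's inequality, $\rho(\pi_t)$ is a mixture of outcomes $\rho(s)$ with weight at most $I\varepsilon_t/\theta$ on profiles outside $B^b_G(r_t)$.

*Step 3. A drift inequality.* Use the coupling of Lemma 2.1. For $\mu>0$, put $f_k=\max\{d(\check r_k)-\mu,0\}$. Suppose that date $k$ is not bad and that

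$$d(\check r_k)\le b,\qquad\|r_k-\check r_k\|\le b,\qquad\sqrt2\,I\varepsilon_k/\theta\le\mu.$$

We claim that

$$\mathbf E_k f_{k+1}^2\le\frac{k^2f_k^2+2}{(k+1)^2}, \tag{5.3}$$

where $\mathbf E_k$ conditions on the past at date $k$.

Let $q\in T$ be nearest to $\check r_k$. Then $\|r_k-q\|\le2b$, so $B^b_G(r_k)\subseteq B^\varepsilon_G(q)$. If $f_k>0$, let $\nu$ be the unit vector from $q$ toward $\check r_k$, and put $q'=q+\mu\nu$. Step 2 and (5.2) give $\langle\nu,\rho(\pi_k)-q\rangle\le\mu$, and hence

$$\langle\check r_k-q',\rho(\pi_k)-q'\rangle\le0.$$

If $f_k=0$, put $q'=\check r_k$, and the same inequality holds. In either case, $q'\in\Delta(Z)$, $d(q')\le\mu$, and $\|\check r_k-q'\|=f_k$. Thus $f_{k+1}\le\|\check r_{k+1}-q'\|$, and expanding the square proves (5.3).

*Step 4. Escape requires a bad date.* Choose $t_0$ so that, for all $k\ge t_0$, the bound in (2.1) is at most $b$, $\sqrt2I\varepsilon_k/\theta\le b/2$, and $8/k\le pb^2$. Call a history *well placed* if its length $t$ is at least $t_0$ and $d(r_t)\le b/2$. Run the model from such a history $\omega$. Let $\tau$ be the first date $k\ge t$ that is bad or has $d(\check r_k)>b$.

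Take $\mu=b/2$. Then $f_t=0$, and (5.3) makes $f_k^2+2/k$, stopped at $\tau$, a nonnegative supermartingale. The maximal inequality gives

$$\mathbf P_\omega\big(\tau<\infty,\ d(\check r_\tau)>b\big)\le\frac{2/t}{(b/2)^2}\le p. \tag{5.4}$$

Now take any $\mu>0$. For large $k$, the variables $F_k=f_k^2\mathbf 1_{\{\tau>k\}}$ satisfy (5.3) in place of $f_k^2$. So $F_k+2/k$ converges almost surely and $\mathbf EF_k=O(1/k)$, whence $F_k\to0$ almost surely. Letting $\mu\downarrow0$ along a sequence and using (2.1), we find that $d(r_k)\to0$ almost surely on $\{\tau=\infty\}$.

Suppose that $\mathbf P_\omega(d(r_k)\to0)<1-p$. By (5.4), there is then positive probability that $\tau<\infty$ and $d(\check r_\tau)\le b$. Hence $\omega$ has a finite continuation that stays in $\{d\le2b\}$ and ends at a bad date.

*Step 5. Conclusion.* Suppose that every extension of some history violates the proposition. Extend that history to a well placed one by Step 1. Continue to a bad date by Step 4. Apply Step 1 for at least one round, until the history is again well placed, and repeat.

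The resulting infinite history eventually stays in $\{d\le3b\}$, so $\liminf r_t(h)>0$ for every $h\in G$. It has infinitely many bad dates, contrary to asymptotic empiricism. ■

### 5.2. *Proof of Proposition 5.2*

If $E$ misses a trap, the last assertion follows from Proposition 5.1 and Lemma 2.1. Suppose that $E$ meets every trap.

*Step 1. Routes to $E$.* Fix $\varepsilon\in(0,1)$. An *$\varepsilon$-route* is a finite sequence $q_0,\dots,q_m$ in $\Delta(Z)$ with

$$q_{k+1}=(1-\alpha_k)q_k+\alpha_k\rho(s_k),\qquad0<\alpha_k\le\varepsilon,\qquad s_k\in B^\varepsilon_{G_k}(q_k),$$

where

$$G_k=\{h:\ q_l(h)>\varepsilon\text{ for all }l\le k\}.$$

Thus an information set is released from all constraints once its frequency has been small.

From every $q_0$, some $\varepsilon$-route ends within $\varepsilon$ of $E$. To see this, choose a route from $q_0$ whose final set $G_m=G$ has minimal size. Every route that extends it has the same final set. Let $T$ be the closure of the set of endpoints of these extensions.

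Condition (T1) holds because $r(h)\ge\varepsilon$ for $r\in T$ and $h\in G$. Condition (T2) holds at the endpoints by construction. It passes to their closure because the ball in the definition of $B_G^\varepsilon$ is open. So $T$ is a trap, and it contains a point of $E$.

*Step 2. Attempts.* For each $\varepsilon=1/n$, $n\ge2$, fix a finite $\varepsilon$-net of $\Delta(Z)$. For each point of the net, fix an $\varepsilon$-route from it that ends within $\varepsilon$ of some $\rho_*\in E$. Fix also a self-confirming equilibrium $\pi_*$ with outcome $\rho_*$, and supporting beliefs $\gamma_*$.

An *attempt of precision $\varepsilon$*, begun at date $t_0$, selects by a fixed rule a net point $q_0$ within $\varepsilon$ of $r_{t_0}$. It sets $t_{k+1}=\lceil t_k/(1-\alpha_k)\rceil$ and proceeds as follows.

(i) At dates $t_k\le t<t_{k+1}$, with $k<m$, it tests whether $\|r_t-q_k\|\le3\varepsilon$. If so, the players use $s_k$ and hold beliefs witnessing that $s_k\in B^\varepsilon_{G_k}(q_k)$.

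(ii) At dates $t\ge t_m$, it tests whether $\|r_t-\rho_*\|\le3\varepsilon t_m/t+t^{-1/3}$. If so, the players use $\pi_*$ and believe $\gamma_*$.

The attempt is abandoned when a test fails. The test at date $t_0$ is always passed.

Consider the same schedule with the tests ignored, and let $\bar r_t$ be the expected record. Then

$$\bar r_{t_{k+1}}-q_{k+1}=(1-\alpha_k)(\bar r_{t_k}-q_k)+O(1/t_0).$$

There are finitely many routes of precision $\varepsilon$, so $\|\bar r_{t_k}-q_k\|\le\varepsilon+O(1/t_0)$, with a constant depending only on $\varepsilon$. It follows that $\|\bar r_t-q_k\|\le(1+\sqrt2)\varepsilon+O(1/t_0)$ in phase (i), and that $\|\bar r_t-\rho_*\|\le(2\varepsilon+O(1/t_0))\,t_m/t$ in phase (ii).

The rounds of this schedule are independent. By Hoeffding's inequality, the probability that $\|r_t-\bar r_t\|>t^{-1/3}$ for some $t\ge t_0$ is at most

$$\sum_{t\ge t_0}2|Z|\exp(-2t^{1/3}/|Z|),$$

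which tends to zero with growing $t_0$. So there are dates $N_2<N_3<\cdots$ such that an attempt of precision $1/n$, begun at or after $N_n$, lasts forever with probability at least $1/2$, whatever the past.

*Step 3. The model.* Before date $N_2$, players best respond to arbitrary beliefs. An attempt begins at $N_2$, and a new one begins immediately whenever one is abandoned. An attempt begun at date $t$ has precision $1/n$, where $n$ is the largest index with $N_n\le t$.

This defines beliefs and exact best responses at every history. After any history, each new attempt lasts forever with conditional probability at least $1/2$. Almost surely, therefore, some attempt lasts forever, and $\pi_t$ is eventually a fixed equilibrium with outcome in $E$.

It remains to check asymptotic empiricism. Fix any infinite history and any $h$ with $\liminf r_t(h)>0$. If some attempt lasts forever, then $r_t\to\rho_*$, so $\rho_*(h)>0$. The beliefs $\gamma_*$ fit $\rho_*$ at $h$, and hence $\operatorname{err}_t(h)\to0$.

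Otherwise the precisions of successive attempts tend to zero. Consider a date $t$ in leg $k$ of a late attempt. The tests at $t_0,\dots,t_k$ were passed, so

$$q_l(h)\ge r_{t_l}(h)-3\varepsilon\sqrt{|Z|}>\varepsilon\qquad\text{for all }l\le k.$$

Thus $h\in G_k$, and the beliefs fit, at $h$, a point within $4\varepsilon$ of $r_t$. In phase (ii) they fit $\rho_*$, which is within $3\varepsilon+t^{-1/3}$ of $r_t$. Since $r_t(h)$ is eventually bounded away from zero, again $\operatorname{err}_t(h)\to0$. ■

### 5.3. *Proof of Proposition 5.3(a)*

Apply Proposition 5.1 to $T^\circ$. On the event that $\operatorname{dist}(r_t,T^\circ)\to0$, player 2's belief about player 3's number is asymptotically empirical. Moreover, $\underline v\le W(r_t)\le0.11$ at all large dates.

The most frequent number of player 3 has frequency at least $1/3$. Naming it is therefore suboptimal for player 2 by an amount bounded away from zero, and its intended probability tends to zero. Every Nash outcome gives mass at least $0.165$ to the nine terminal nodes at which she names that number. Hence the limit infimum of the distance from $\rho(\pi_t)$ to the Nash outcomes is at least $0.165/3>1/20$. ■

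## 6. THE LIMIT SUPREMUM TEST

Say that a conforming model *meets the limsup test* if, along every infinite history, $\operatorname{err}_t(h)\to0$ for each $h$ with $\limsup r_t(h)>0$. Beliefs equal to the empirical frequencies satisfy this requirement, as do posteriors from independent Dirichlet priors.

The stronger test does not affect local stability. To support a self-confirming equilibrium, let the players keep its strategies and beliefs until $\|r_t-\rho_*\|$ first exceeds $Kt^{-1/3}$, for a large constant $K$, and best respond to empirical beliefs ever after. For accessibility, the choice of test is decisive.

PROPOSITION 6.1. (a) *An outcome is accessible if and only if it is self-confirming.*

(b) *An outcome is accessible by a model that meets the limsup test if and only if it is a Nash outcome.*

PROPOSITION 6.2. *In a game in $\mathcal G$, no conforming model that meets the limsup test has $\rho(\pi_t)$ converging almost surely after every finite history.*

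Write $\tilde\pi_t(a)=r_t(a)/r_t(h)$ for the empirical behavior at an information set $h$ that has been reached.

LEMMA 6.1. *Let a conforming model meet the limsup test, and let $F\subseteq\Delta(Z)$ be closed. Suppose that every finite history has an extension after which $\rho(\pi_t)$ converges to a point of $F$ with positive probability. Then $F$ contains a Nash outcome.*

*Proof.* Build an infinite history in stages. At stage $n$, first append terminal nodes until each has frequency at least $1/(2|Z|)$. By the hypothesis and Lemma 2.1, we can then continue to a later date $t_n$ at which $r_{t_n}$ and $\rho(\pi_{t_n})$ are both within $1/n$ of the same point of $F$.

Along this history, every information set has positive upper frequency. So $\operatorname{err}_t(h)\to0$ for all $h$. Pass to a subsequence with $\pi_{t_n}\to\pi$ and $\tilde\pi_{t_n}\to\sigma$. Then $r_{t_n}\to\rho(\pi)\in F$. Player $i$'s beliefs converge to the unit mass at $\sigma^{-i}$, so $\pi^i$ is a best response to $\sigma^{-i}$.

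The profiles $\sigma$ and $\pi$ agree at every information set reached under $\pi$. Hence $\sigma$ and $(\pi^i,\sigma^{-i})$ both induce $\rho(\pi)$. Thus $\sigma^i$ is also a best response to $\sigma^{-i}$, and $\sigma$ is a Nash equilibrium with outcome in $F$. ■

*Proof of Proposition 6.1.* Necessity follows from Lemma 2.1 in (a) and from Lemma 6.1 in (b).

For sufficiency, let $\pi_*$ be self-confirming, with beliefs $\gamma_*$. In case (b), take $\pi_*$ to be Nash and each $\gamma^i_*$ to be the unit mass at $\pi_*^{-i}$. Complete $\tilde\pi_t$ by $\pi_*$ at unreached information sets, and put $\delta_t=1/\log(t+3)$. Call date $t$ *calm* if $|\tilde\pi_t(a)-\pi_*(a)|\le\sqrt{\delta_t}$ for every action $a$.

At calm dates, the players believe $\gamma_*$ and take $\pi_*$ as their base profile. At other dates, they believe $\tilde\pi_t$ and take best responses as their base profile. The intended strategy mixes the base with the uniform distribution, with weight $\delta_t$ on the latter, at every information set. It is an $O(\delta_t)$-best response.

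In case (b), all errors are at most $\sqrt{\delta_t}$, so the limsup test is met. In case (a), the same bound holds on the path of $\pi_*$. If $h$ is off that path, every path to $h$ contains an action with $\pi_*(a)=0$. Then $r_t(h)\le|A|\sqrt{\delta_t}$ at calm dates. So if $\liminf r_t(h)>0$, there are only finitely many calm dates. The model is therefore conforming.

Fix $\omega$, and let $\mathbf Q$ be the law of play after $\omega$ when the base is always $\pi_*$. Under $\mathbf Q$ the rounds are independent, and each terminal node has probability at least a constant times $\delta_t^L$, where $L$ is the depth of the tree. Almost surely, every information set has been visited at least $\sqrt t$ times by each large date $t$.

Visits before date $t^{1/4}$ then make up a fraction at most $t^{-1/4}$ of the total. At later visits, the action probabilities are within $4\delta_t$ of $\pi_*$. By Azuma's inequality and the Borel–Cantelli lemma, the sampling error over the first $\kappa$ visits is eventually at most $\kappa^{-1/3}$. Hence all large dates are calm, $\mathbf Q$-almost surely.

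It follows that $\omega$ has a finite extension from which, with positive $\mathbf Q$-probability, every date is calm. The model gives this extension positive probability and agrees with $\mathbf Q$ at calm dates. So $\pi_t\to\pi_*$ with positive $\mathbf P_\omega$-probability. ■

*Proof of Proposition 6.2.* Suppose that there were such a model. By Proposition 5.1 and Lemma 2.1, the hypothesis of Lemma 6.1 would hold with $F=T^\circ$. But $T^\circ$ contains no Nash outcome. ■

## 7. CONCLUDING REMARKS

### 7.1. *On Experimentation*

FK propose experimentation as a way to eliminate non-Nash limits. In the games in $\mathcal G$, it cannot guarantee a Nash limit. Any conforming model that gives every finite history positive probability has positive probability, from the start of play, of eventually staying away from all Nash outcomes. This covers FK's experiments taken at random, in which each pure strategy has probability at least a constant times $1/t$. The probability of failure depends on the model and may be small.

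The Bayesians of Proposition 5.3, on the other hand, still converge almost surely to $\rho(\pi^\circ)$ if they tremble independently with summable probabilities. Almost surely the trembles stop. Conditional on there being none after a given date, play follows the untrembled model from the history reached at that date.

### 7.2. *On Old Evidence*

FK give reasons why players might distrust data from rarely reached information sets. In our example, some such distrust is necessary for global convergence. By Proposition 6.2, every conforming model that converges almost surely after every history must, along some history, repeatedly disregard the record at an information set whose frequency is infinitely often substantial. The priors (5.1) do this by Bayes' rule. The Appendix shows that they nonetheless follow the record wherever the number of observations grows faster than $\log t$.

## APPENDIX: PROOF OF PROPOSITION 5.3(b)

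The players have the priors (5.1), regard their opponents' behavior strategies as fixed, and choose pure best responses. Player 2 stops when indifferent. Other ties may be broken in any way.

Let $\bar{\mathbf E}$ denote expectation under the posterior that the *uniform* prior would give. This posterior is a product of Dirichlet distributions, one for each information set. The actual posteriors are obtained by reweighting it by (5.1).

*Step 1. The model is conforming.* Each function in (5.1) lies between $x^2$ and $2$, and $\bar{\mathbf E}x^2\ge2/((t+2)(t+3))$. So the posterior probability of any event is at most $(t+3)^2$ times its probability under the uniform-prior posterior.

Under the latter, the probability that $\pi(a)$ differs from its empirical frequency by more than a fixed amount decays exponentially in the number of visits to its information set, uniformly over the data. This is the usual tail bound for the beta distribution; see also Diaconis and Freedman (1990). Hence $\operatorname{err}_t(h)\to0$ whenever $t\,r_t(h)/\log t\to\infty$, which implies asymptotic empiricism.

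*Step 2. Behavior in branch I.* No player moves twice on a path, and each assigns positive probability to all of his or her information sets. Best responses are therefore chosen one information set at a time. After the initial history, player 3 always ticks and plays Left.

Player 1's posterior mean of $y$ is $\bar{\mathbf E}y$. His mean of $w$ and player 2's mean of $y$ are

$$\hat w=\frac{\bar{\mathbf E}x\;\bar{\mathbf E}w+\bar{\mathbf E}[w\varphi(w)]}{\bar{\mathbf E}x+\bar{\mathbf E}\varphi(w)},\qquad\hat y=\frac{\bar{\mathbf E}x^2\;\bar{\mathbf E}y+\bar{\mathbf E}[y\varphi(y)]}{\bar{\mathbf E}x^2+\bar{\mathbf E}\varphi(y)}. \tag{A.1}$$

Player 2 regards $y$ as independent of player 1's strategy, so she intends to stop exactly when $\hat y\ge y^\circ$.

The quantity $\hat y$ is a weighted average of $\bar{\mathbf E}y$ and $\bar{\mathbf E}[y\varphi(y)]/\bar{\mathbf E}\varphi(y)$. The second term is at least $3/4$. It is also at least the first, because $\varphi$ is nondecreasing. A tick lowers $\bar{\mathbf E}x^2$, and so cannot lower $\hat y$.

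*Step 3. The Left–Right information set is reached finitely often.* Suppose not. Then $\bar{\mathbf E}y\to0$, so by (4.1) Down is chosen finitely often. Thus (In, pass) occurs infinitely often.

After the last Down, $\hat y$ can fall only when player 2 passes. If she ever intended to stop after that time, she would do so forever. She must therefore always intend to pass, and the number of stops is bounded.

Let $n$ and $m$ be the current numbers of ticks and passes. The numbers of skips, stops, and Rights are bounded, and the number of Lefts is $m+O(1)$. The beta densities then give $\bar{\mathbf E}w\to0$ and, for a constant $K$ depending on the path,

$$\bar{\mathbf E}x\ge\frac1{K(n+1)},\qquad\bar{\mathbf E}x^2\le\frac K{(n+1)^2},\qquad\bar{\mathbf E}\varphi(w)\le K3^{-m},\qquad\bar{\mathbf E}\varphi(y)\ge\frac{5^{-m}}K.$$

For the third bound, the density of $w$ on $[3/4,1]$ is at most $4^{-m}$ times a polynomial in $m$. For the fourth, integrate over $[0.77,0.8]$.

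Whenever player 1 chooses In, (4.1) and (A.1) give

$$0.48\le\hat w\le\bar{\mathbf E}w+K^2(n+1)3^{-m}.$$

At all late dates of this kind, $n+1$ is therefore at least a positive constant times $3^m$. Hence $\bar{\mathbf E}x^2/\bar{\mathbf E}\varphi(y)=O((5/9)^m)$. By (A.1), $\hat y>0.7>y^\circ$ at such a date once $m$ is large. Player 2 then intends to stop, a contradiction.

*Step 4. Play in branch I settles on (In, stop).* Nature's move is independent of player 1's choice. Almost surely, any action that he chooses infinitely often occurs infinitely often in branch I. By Step 3, Down is chosen finitely often.

If Out were chosen infinitely often, then $\bar{\mathbf E}x\to0$. The number of passes is bounded, and each stop raises $\bar{\mathbf E}\varphi(w)$, so this quantity stays bounded away from zero. By (A.1), $\liminf\hat w\ge3/4$. Then In is eventually strictly better than Out, a contradiction.

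So player 1 eventually always chooses In, and $\hat y$ is eventually constant. Player 2 is reached infinitely often and passes finitely often. She therefore eventually always intends to stop.

*Step 5. Scores in branch II.* Now let $n$ index the branch II rounds. Consider the one with $n$ predecessors, played at date $t$, and let $(j_n,k_n)$ be the numbers named. Player 2 minimizes $n+3$ times her conditional expected loss, which is the *score*

$$C_j(n)=\sum_k(V_k+1)\sum_a\lambda(a)\,\ell(a,j,k).$$

Here $V_k$ counts player 3's earlier uses of $k$, $\lambda$ is the posterior mean of player 1's strategy, and $\ell$ is minus player 2's payoff. Player 3 minimizes an analogous score $C'_k(n)$.

For $a\ne\text{In}$, Step 4 shows that $\lambda(a)$ is eventually a constant divided by $t+3$. Almost surely $n/t\to1/2$, so the successive increments of

$$\frac{V_k+1}{t+3}=\frac{V_k+1}{n+3}\cdot\frac{n+3}{t+3}$$

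tend to zero. For all large $n$, therefore, up to errors of at most $0.02$,

$$C_j(n+1)-C_j(n)=1000\cdot\mathbf 1_{\{j=k_n\}}+c_j,\qquad C'_k(n+1)-C'_k(n)=1000\cdot\mathbf 1_{\{k=j_n\}}+c'_k. \tag{A.2}$$

If a player switches numbers between $n$ and $n+1$, then

(S1) the scores of the old and new numbers differ by at most $1004$ at $n$, and

(S2) the increment of the new number is no larger than that of the old one.

Property (S2) is the improvement principle for fictitious play (Monderer and Sela, 1997).

*Step 6. Play in branch II settles on $(1,3)$.* First, not all late rounds can be collisions. If they were, $C'-C$ would have increments $(3,0,-2)$, up to $0.04$ in each coordinate. Then $(C'_j-C'_l)-(C_j-C_l)$ would diverge whenever $j\ne l$. By (S1), the players could switch together only finitely often. But a permanent collision on one number drives its score above the others.

Consider a late round with pair $(j,k)$, where $j\ne k$, and let $l$ be the third number. By (A.2), in the next round player 2 does not name $k$ and player 3 does not name $j$. By (S2), player 2 moves to $l$ only if $c_l<c_j$, and player 3 moves to $l$ only if $c'_l<c'_k$.

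If exactly one moves, the new pair is not a collision and has a smaller total cost $c+c'$. If both move, they collide at $l$. Over these two rounds, each player's original number is then the only one whose score has not received the increment 1000. So they return to $(j,k)$ in the following round.

The total cost can fall only finitely often. Eventually a single pair $(j,k)$ is played, interrupted at most by isolated collisions at $l$.

Suppose that collisions recur. Then $c_l<c_j$ and $c'_l<c'_k$. Since $c$ is increasing and $c'$ is decreasing, $(j,k,l)=(3,1,2)$. Up to errors of $0.04$, the increments of $C_2-C_3$ and $C'_2-C'_1$ are

$$1000\cdot\mathbf 1_{\{\text{collision}\}}-1\qquad\text{and}\qquad1000\cdot\mathbf 1_{\{\text{collision}\}}-2.$$

The difference between these two quantities diverges. Yet by (S1), both are at most $1004$ in absolute value just before each collision. This is a contradiction.

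So collisions cease, and $(j,k)$ is played forever. By (A.2), this requires $c_j<c_l$ and $c'_k<c'_l$. Thus $j<l<k$, and $(j,k)=(1,3)$.

The beliefs relevant to branch II now converge to In and the pair $(1,3)$, at which both numbers are strict best responses. They are therefore intended at all large dates, whichever branch Nature then selects. Together with Steps 2 and 4, this gives $\pi_t=\pi^\circ$ for all large $t$, almost surely. The outcome is self-confirming by Lemma 2.1, and it is not Nash by Lemma 4.1. ■

## REFERENCES

BASU, K., AND WEIBULL, J. (1991). "Strategy Subsets Closed under Rational Behavior," *Econ. Letters* **36**, 141–146.

BENAÏM, M., AND HIRSCH, M. (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games Econ. Behav.* **29**, 36–72.

BENAÏM, M., HOFBAUER, J., AND SORIN, S. (2005). "Stochastic Approximations and Differential Inclusions," *SIAM J. Control Optim.* **44**, 328–348.

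BIGGAR, O., PAPADIMITRIOU, C., AND PILIOURAS, G. (2026). "On the Complexity of Learning Nash Equilibria," arXiv:2602.16016.

BLACKWELL, D. (1956). "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific J. Math.* **6**, 1–8.

CONLEY, C. (1978). *Isolated Invariant Sets and the Morse Index*. Providence, RI: Amer. Math. Soc.

DIACONIS, P., AND FREEDMAN, D. (1990). "On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities," *Ann. Statist.* **18**, 1317–1327.

FOSTER, D., AND YOUNG, H. P. (2003). "Learning, Hypothesis Testing, and Nash Equilibrium," *Games Econ. Behav.* **45**, 73–96.

FUDENBERG, D., AND HE, K. (2026). "Patient Learning in Endogenous Environments," arXiv:2611.37896.

FUDENBERG, D., AND KREPS, D. (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5**, 320–367.

FUDENBERG, D., AND KREPS, D. (1995). "Learning in Extensive-Form Games I. Self-Confirming Equilibria," *Games Econ. Behav.* **8**, 20–55.

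FUDENBERG, D., AND LEVINE, D. (1993a). "Self-Confirming Equilibrium," *Econometrica* **61**, 523–545.

FUDENBERG, D., AND LEVINE, D. (1993b). "Steady State Learning and Nash Equilibrium," *Econometrica* **61**, 547–573.

HART, S., AND MAS-COLELL, A. (2003). "Uncoupled Dynamics Do Not Lead to Nash Equilibrium," *Amer. Econ. Rev.* **93**, 1830–1836.

JORDAN, J. (1993). "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games Econ. Behav.* **5**, 368–386.

LESLIE, D., AND COLLINS, E. (2006). "Generalised Weakened Fictitious Play," *Games Econ. Behav.* **56**, 285–298.

MILIONIS, J., PAPADIMITRIOU, C., PILIOURAS, G., AND SPENDLOVE, K. (2023). "An Impossibility Theorem in Game Dynamics," *Proc. Natl. Acad. Sci. USA* **120**.

MONDERER, D., AND SELA, A. (1997). "Fictitious Play and No-Cycling Conditions," mimeo.

SHAPLEY, L. (1964). "Some Topics in Two-Person Games," in *Advances in Game Theory* (M. Dresher, L. Shapley, and A. Tucker, Eds.), pp. 1–28. Princeton, NJ: Princeton Univ. Press.

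WU, M., AMIN, S., AND OZDAGLAR, A. (2022). "Convergence and Stability of Coupled Belief–Strategy Learning Dynamics in Continuous Games," arXiv:2206.05637.
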